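\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\iu}{\mathrm i}
\newcommand{\ha}{{\hat\alpha}}
\newcommand{\hb}{{\hat\beta}}
\newcommand{\hg}{{\hat\gamma}}
\newcommand{\CD}[1]{{}^C D^{#1}_{0^+}}
\newcommand{\Ks}{K_{\mathrm s}}
\newcommand{\Ku}{K_{\mathrm u}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the set of orders for which an incommensurate fractional
differential system is stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which sets of orders can be the stability region of a linear
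incommensurate Caputo system, and which functions of the orders can be its
stability radius. For a fixed matrix, the radius is nonincreasing and
log-concave along rays from the origin, so the region is star-shaped. If
stability is required for every choice of one time constant per order, then
the region is convex and the corresponding radius extends to an even
log-concave function. This gives a vertex test for uncertain orders. Both
descriptions are complete up to approximation: if the number of orders is
fixed and the dimension may grow, every continuous function with the
respective properties is a locally uniform limit of such radii. Finally, if
stability is required for all matrices with a given sign pattern, then the
region is empty or is cut out by explicit linear inequalities, with certain
faces removed. Our criterion for this case is necessary and sufficient and
extends the classical sign stability theorem to all orders in $(0,1]$.
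\end{abstract}

\section{Introduction}

The purpose of this work is to describe how the stability of the system
\begin{equation}\label{eq:sys}
 \CD{\ha}x(t)=Ax(t),\qquad t>0,
\end{equation}
depends on its vector $\ha$ of orders. By \cite{Deng}, the system is
asymptotically stable if its fractional spectrum lies in the open left
half-plane, and for us the word ``stable'' always means this spectral
condition. Diethelm, Hashemishahraki, Thai and Tuan \cite{DHTT} test the
condition by passing to nearby rational orders, and they control the error
by a stability radius $\delta_\ha(A)$. Their argument is local in $\ha$. We
ask the global question: which functions of $\ha$ are stability radii, and
which sets are sets of stable orders?

For a single order, the stable values form an interval \cite{Matignon}.
Planar systems are treated in \cite{BK}, where one can already see that
lowering an order may destroy stability, and some three-dimensional systems
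are treated in \cite{3D}. There are also methods for exploring the stable
orders of a given system \cite{RM,YH}. We do not know of a description of the
possible regions in arbitrary dimension. The recent paper
\cite[Subsection 6.1]{DH} names the influence of the individual orders on
stability as an open problem.

Our answer depends on how much is known about $A$. If $A$ is fixed, then the
radius is nonincreasing and log-concave along rays. For systems with $d$
orders and arbitrarily many equations, we show that there is no other
restriction, up to approximation. If only $d$ individual equations have
variable orders and the others have order one, then stability and instability
can be prescribed on any two disjoint compact sets. If $A$ is known only up to
one time constant for each order, then the set of stable orders is convex.
Hence stability at finitely many rational orders proves it at all orders
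between them, with no closeness assumption. Here too we prove an approximate
converse. If only the signs of the entries of $A$ are known, then the set is
polyhedral and we determine it exactly. For $\ha=(1,\dots,1)$, this last
problem is the one of Quirk and Ruppert \cite{QR} that was solved by Jeffries,
Klee and van den Driessche \cite{JKD}. For fractional orders, sufficient
conditions of a related kind appear in \cite[Theorem 5 and Lemma 10]{3D}.

Several ingredients are classical. Monotonicity along rays is a spectral form
of the subordination principle \cite{Baz}, and log-concavity along rays comes
directly from the three lines theorem. Convexity comes from the mechanism of
Bochner's tube theorem \cite[Section 2.5]{Hor}, which is known to make the
components of the complement of a closed coamoeba convex, see \cite{FJ}. The
sign problem concerns nonsingular ray patterns in the sense of \cite{MOTD},
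and Lemma \ref{lem:line} adapts the use of the logarithmic Gauss map in the
theory of amoebas \cite{Mik}.

Section \ref{s2} fixes the notation. Sections \ref{s3}, \ref{s4} and \ref{s5}
treat fixed matrices, arbitrary time constants and sign patterns,
respectively. Section \ref{s6} contains examples.

\section{Preliminaries}\label{s2}

We write $\CD{\alpha}$ for the Caputo derivative of order $\alpha\in(0,1)$ and
for the ordinary derivative if $\alpha=1$. Put $N=\{1,\dots,n\}$,
$\C_-=\{z:\Re z<0\}$ and $\C_{\ge0}=\C\setminus\C_-$. Powers and logarithms
are principal values, $z^\ha=(z^{\alpha_1},\dots,z^{\alpha_d})$, and
exponentials of vectors are taken componentwise. The symbol $\|\cdot\|$ denotes
the Euclidean norm and its matrix norm. The smallest singular value of a square
matrix $B$ is $\nu(B)$. It is the distance from $B$ to the singular matrices,
and it equals $\|B^{-1}\|^{-1}$ if $B$ is invertible. A function $f\ge0$ is
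\emph{log-concave} if
$f((1-\lambda)a+\lambda b)\ge f(a)^{1-\lambda}f(b)^\lambda$ for $0<\lambda<1$.

We allow several equations to share an order.

\begin{definition}
A \emph{system with $d$ orders} is a matrix $A\in M_n(\C)$ together with a map
$g:N\to\{1,\dots,d\}$, which we suppress in the notation. It is \emph{real} if
$A$ is real. For $\ha\in(0,1]^d$, its $i$-th equation is
$\CD{\alpha_{g(i)}}x_i=(Ax)_i$. For $u\in\C^d$ we put
$[u]=\diag(u_{g(1)},\dots,u_{g(n)})$ and define
\[
 \sigma_\ha(A)=\{z\in\C:\det([z^\ha]-A)=0\},\qquad
 \delta_\ha(A)=\min_{z\in\C_{\ge0}}\nu([z^\ha]-A).
\]
The system is \emph{stable} at $\ha$ if $\sigma_\ha(A)\subset\C_-$. It is
\emph{strictly unstable} at $\ha$ if $\sigma_\ha(A)$ contains a point with
positive real part.
\end{definition}

The setting of \cite{DHTT} is $d=n$ and $g=\mathrm{id}$, and our
$\delta_\ha(A)$ is denoted there by $\delta^2_\ha(A)$. It is the least norm of
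a complex matrix $E$ for which $A+E$ is not stable at $\ha$. In particular, it
is positive exactly at the stable orders.

\begin{remark}\label{rem:basic}
We use the following elementary facts.
\begin{itemize}
\item[(i)] The radius $\delta_\ha(A)$ is $1$-Lipschitz in $A$. It is continuous
in $\ha$, because $\nu([z^\ha]-A)$ is continuous in $(z,\ha)$ and tends to
infinity with $|z|$, locally uniformly in $\ha$.
\item[(ii)] By Hurwitz's theorem, strict instability is an open condition on
$\ha$.
\item[(iii)] The spectrum of a direct sum is the union of the spectra, and its
radius is the minimum of the radii.
\item[(iv)] The real system
$\bigl(\begin{smallmatrix}\Re A&-\Im A\\ \Im A&\Re A\end{smallmatrix}\bigr)$,
with $g$ repeated, is similar to $A\oplus\bar A$ by a unitary matrix that
commutes with every $[u]\oplus[u]$. It therefore has the same radius and the
same strictly unstable orders as $A$.
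\end{itemize}
\end{remark}

\section{The stable orders: The case of a fixed matrix}\label{s3}

\subsection{The possible stability radii}

\begin{theorem}\label{thm:ray}
For every system and every $\ha\in(0,1]^d$, the function
$t\mapsto\delta_{t\ha}(A)$ is nonincreasing and log-concave on
$(0,1/\|\ha\|_\infty]$.
\end{theorem}

\begin{proof}
The substitution $w=t\log z$ gives
\[
 \delta_{t\ha}(A)=\inf\{\nu([e^{w\ha}]-A):|\Im w|\le t\pi/2\},
\]
which proves monotonicity. Suppose that $\delta_{t_1\ha}(A)>0$. Then
$R(w)=([e^{w\ha}]-A)^{-1}$ is bounded and holomorphic for
$|\Im w|\le t_1\pi/2$. By the three lines theorem,
$m(y)=\log\sup_{x\in\R}\|R(x+\iu y)\|$ is convex. Hence
$-\log\delta_{t\ha}(A)=\sup_{|\tau|\le1}m(\tau t\pi/2)$ is convex on $(0,t_1]$.
\end{proof}

For the converse, we need systems whose resolvent has a prescribed size. Let
$\mathcal H=(\C_{\ge0}\setminus\{0\})^d$ and
$\vartheta(u)=\frac2\pi(\arg u_1,\dots,\arg u_d)\in[-1,1]^d$ for
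$u\in\mathcal H$.

\begin{lemma}\label{lem:cascade}
Let $k\in\R^d$, $c>0$ and $0<\eta<1$. There are a function $F$ on $\mathcal H$
and a number $\rho>0$ such that
\begin{itemize}
\item[(i)] $|F(u)|\le(1+\eta)e^{\langle k,\vartheta(u)\rangle}$ for all
$u\in\mathcal H$;
\item[(ii)] $|F(u)|\ge(1-\eta)e^{\langle k,\vartheta(u)\rangle}$ if $|u_j|=1$
for all $j$;
\item[(iii)] $|F(u)|\le\eta$ if $\bigl|\log|u_j|\bigr|\ge\rho$ for some $j$;
\item[(iv)] for each $r\in[1,\infty)^d$ there is a triangular system $A_r$ with
$d$ orders and negative diagonal such that, uniformly in $u\in\mathcal H$ and
$r$,
\[
 \|([u]-A_r)^{-1}\|=c^{-1}|F(u_1/r_1,\dots,u_d/r_d)|
   +O\bigl((\min\nolimits_j r_j)^{-1/2}\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $\kappa>0$ and $\zeta\in\C_{\ge0}\setminus\{0\}$, put
\[
 \psi_j(\zeta)=\zeta^\kappa(1+\zeta)^{-2\kappa}
   \exp\Bigl(-\frac{2\iu}{\pi}k_j\log\zeta\Bigr).
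\]
The quotient $|\zeta|/|1+\zeta|^2$ is at most $1/2$, is at least $1/4$ for
$|\zeta|=1$, and tends to $0$ as $\zeta\to0$ or $\zeta\to\infty$. So for small
$\kappa$, the product $\prod_j\psi_j(u_j)$ satisfies (i)--(iii) with $\eta/2$
in place of $\eta$. Since $e^{\langle k,\vartheta\rangle}$ is bounded away from
zero, every sufficiently good uniform approximation of this product satisfies
(i)--(iii).

The variable $y=1/(1+\zeta)$ ranges over the disc $|y-\frac12|\le\frac12$, and
$\psi_j$ extends to a function that is continuous on this disc, holomorphic
inside and zero at $y=0$. On the disc we have $|1-y|<1$ except at $y=0$, so
$(1-(1-y)^p)^2\psi_j\to\psi_j$ uniformly as $p\to\infty$. As $\psi_j$ is a
uniform limit of polynomials, it is therefore a uniform limit of polynomials
of the form $P_j(y)=\sum_{l=2}^m c_ly^l$. We choose these so that
$F(u)=\prod_jP_j(1/(1+u_j))$ satisfies (i)--(iii).

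Let $B_j$ be the lower triangular $m\times m$ matrix with diagonal entries
$-1$, with $1$ in the positions $(l+1,l)$ for $1\le l\le m-2$, with $c_l$ in
the positions $(m,l-1)$ for $2\le l\le m$, and with zeros elsewhere. The
$(m,1)$ entry of $(\zeta I-B_j)^{-1}$ is $P_j(1/(1+\zeta))$. Assign the $j$-th
order to the equations of $B_j$. Arrange these blocks along the diagonal of a
matrix $B$, beginning with a block for which $r_j=\Lambda:=\min_lr_l$, and join
consecutive blocks by an entry $1$ on the subdiagonal. If $n$ is the size of
$B$, then $([u]-B)^{-1}$ is lower triangular and bounded on $\mathcal H$, and
its $(n,1)$ entry is $F(u)$.

Finally put $W=\diag(\Lambda^{-1/2},1,\dots,1,\Lambda^{1/2}/c)$ and
$A_r=W[r]BW^{-1}$. Then
\[
 ([u]-A_r)^{-1}=W\bigl([r]^{-1}[u]-B\bigr)^{-1}[r]^{-1}W^{-1}.
\]
The $(n,1)$ entry is $c^{-1}F(u_1/r_1,\dots,u_d/r_d)$, and all other entries
are $O(\Lambda^{-1/2})$. This proves (iv).
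\end{proof}

\begin{theorem}\label{thm:rayconv}
Let $f:(0,1]^d\to[0,\infty)$ be continuous, and suppose that
$t\mapsto f(t\ha)$ is nonincreasing and log-concave for every $\ha$. For each
compact set $K\subset(0,1]^d$ and each $\epsilon>0$, there is a real system $A$
with $d$ orders such that $|\delta_\ha(A)-f(\ha)|<\epsilon$ for all $\ha\in K$.
\end{theorem}

\begin{proof}
It suffices to find, for each $\hg\in K$, a complex system $A$ with
\begin{equation}\label{eq:local}
 \delta_\hg(A)<f(\hg)+\epsilon\qquad\text{and}\qquad
 \delta_\ha(A)>f(\ha)-\epsilon\quad\text{for all }\ha\in K.
\end{equation}
Indeed, the first inequality then holds in a neighbourhood of $\hg$. We cover
$K$ by finitely many such neighbourhoods and use Remark
\ref{rem:basic}(iii) and (iv).

Choose an interval $[t_0,t_1]\subset(0,1/\|\hg\|_\infty]$ that contains all $t$
with $t\hg\in K$. On this interval, $-\log f(t\hg)$ is convex and lower
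semicontinuous, so it is the supremum of its affine minorants. Thus there are
$c>0$ and $\lambda\in\R$ with
\begin{equation}\label{eq:major}
 f(t\hg)\le ce^{-\lambda t}\quad(t_0\le t\le t_1),\qquad
 ce^{-\lambda}<f(\hg)+\epsilon .
\end{equation}
We may assume $\lambda\ge0$. Otherwise
$f(t\hg)\le f(t_0\hg)\le ce^{-\lambda}$, and we use this constant majorant.
Choose $k$ with $\langle k,\hg\rangle=\lambda$, and choose $\eta\in(0,1)$ with
$\eta\max_Kf\le c$. Let $A(L)$ be the system of Lemma \ref{lem:cascade} for
$r=e^{L\hg}$. Writing $z=e^{x+\iu\pi\tau/2}$, we obtain
\begin{equation}\label{eq:res}
 \frac1{\delta_\ha(A(L))}=\frac1c\sup_{x\in\R,\ |\tau|\le1}
 \bigl|F\bigl(e^{x\ha-L\hg+\iu\pi\tau\ha/2}\bigr)\bigr|+o(1)
\end{equation}
as $L\to\infty$, uniformly in $\ha$. The choice $\ha=\hg$, $x=L$, $\tau=1$ and
property (ii) give
\begin{equation}\label{eq:upper}
 \limsup_{L\to\infty}\delta_\hg(A(L))\le ce^{-\lambda}/(1-\eta).
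\end{equation}

Next we bound $f(\ha)|F|/c$ at the arguments in \eqref{eq:res}, for $\ha\in K$.
If $\|x\ha-L\hg\|_\infty\ge\rho$, then it is at most $1$ by (iii). Otherwise,
for large $L$, we have $x\ge L\gamma_1-\rho>0$ and
$\|\ha-(L/x)\hg\|_\infty<\rho/x$. So $\ha$ lies within $O(1/L)$ of the line
$\R\hg$. By \eqref{eq:major}, the compact set
\[
 \{\ha\in K:f(\ha)e^{|\langle k,\ha\rangle|}\ge(1+\eta)c\}
\]
does not meet this line. For large $L$, our $\ha$ is therefore outside this
set, and (i) gives $f(\ha)|F|/c\le(1+\eta)^2$. Consequently,
$f(\ha)\le(1+\eta)^3\delta_\ha(A(L))$ on $K$ for large $L$. Together with
\eqref{eq:major} and \eqref{eq:upper}, this proves \eqref{eq:local} if we take
first $\eta$ small and then $L$ large.
\end{proof}

\subsection{The possible stability regions}

\begin{corollary}\label{cor:star}
Let $\Ks,\Ku\subset(0,1]^d$ be nonempty and compact. There is a real system
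with $d$ orders that is stable on $\Ks$ and strictly unstable on $\Ku$ if and
only if $\Ku$ does not meet $\Ks^*=\{t\ha:\ha\in\Ks,\ 0\le t\le1\}$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{thm:ray}. For sufficiency, compactness and
Remark \ref{rem:basic} reduce the task to finding, for each $\hb\in\Ku$, a
complex system that is stable on $\Ks$ and strictly unstable at $\hb$. Since
$\Ks^*$ is compact, $\hg=t\hb\notin\Ks^*$ for some $t\in(0,1)$. For large $C$,
the positively homogeneous function
\[
 p(\ha)=\max\bigl\{0,\ \langle\ha,\hg\rangle/\|\hg\|^2
   -C\operatorname{dist}(\ha,\R\hg)\bigr\}
\]
is less than $1$ on $\Ks$, while $p(\hg)=1$. Put $f=\max\{0,1-p\}$ and
$\epsilon=\frac13\min_{\Ks}f$. Theorem \ref{thm:rayconv} gives a system $A$
whose radius exceeds $2\epsilon$ on $\Ks$ and is less than $\epsilon$ at $\hg$.
Hence there are $E$ with $\|E\|<\epsilon$ and
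$z\in\sigma_\hg(A+E)\cap\C_{\ge0}$. The system $A+E$ is stable on $\Ks$. In
particular it is invertible, so $z\ne0$. The point $z^t$ belongs to
$\sigma_\hb(A+E)$ and has positive real part.
\end{proof}

In these constructions, many equations share each order. We now vary the
orders of individual equations and keep all other orders fixed.

\begin{theorem}\label{thm:indiv}
Let $\Ks,\Ku\subset(0,1]^d$ be disjoint nonempty compact sets. There are $n$
and $A\in M_n(\R)$ such that \eqref{eq:sys}, with the orders
$(\beta_1,\dots,\beta_d,1,\dots,1)$, is stable for all $\hb\in\Ks$ and strictly
unstable for all $\hb\in\Ku$.
\end{theorem}

\begin{proof}
The map $w\mapsto1/(w+2)$ takes the unit circle bijectively onto a circle. So
for $\hg\in\Ku$ there are $c_j\in\C$ such that $\Re(c_j/(w+2))$ attains its
maximum on the unit circle only at $w=\iu^{\gamma_j}$. For a suitable $b\in\R$,
the real part of $\sum_jc_j/(\iu^{\beta_j}+2)-b$ is then positive at $\hb=\hg$
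and negative on $\Ks$. By compactness, there are finitely many functions
\[
 h_k(z,\hb)=\sum_{j=1}^d\frac{c_{kj}}{z^{\beta_j}+2}-b_k,\qquad k=1,\dots,m,
\]
such that, with $\omega_1=\dots=\omega_m=1$,
\begin{equation}\label{eq:signs}
 \max_k\Re h_k(\iu\omega_k,\hb)\quad
 \text{is negative on $\Ks$ and positive on $\Ku$.}
\end{equation}
This remains true for distinct numbers $\omega_k$ close to $1$, which we now
fix. Consider
\[
 \CD{\beta_j}x_j=-2x_j+\sum_{k=1}^m(y_k+\bar y_k),\qquad
 y_k'=(\iu\omega_k-\epsilon b_k)y_k+\epsilon\sum_{j=1}^dc_{kj}x_j .
\]
This is a real system for the $d+2m$ unknowns $x_j$, $\Re y_k$ and $\Im y_k$.
We complexify it, with $y_{-k}$ in place of $\bar y_k$, and put
$\omega_{-k}=-\omega_k$, $b_{-k}=b_k$ and $c_{-k,j}=\bar c_{kj}$. After
elimination of the $x_j$, the characteristic equation becomes
\[
 \det\bigl(zI-\iu\diag(\omega_k)-\epsilon H(z,\hb)\bigr)=0,\qquad
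 H_{kk}=h_k,\quad H_{kl}=h_k+b_k\ \ (l\ne k).
\]
We have $\|H\|\le C$ for $z\in\C_{\ge0}$, with $C$ independent of $\hb$. So each
root in $\C_{\ge0}$ has the form $z=\iu\omega_k+\epsilon\zeta$ with
$|\zeta|\le C$. As $\epsilon\to0$, the determinant divided by $\epsilon$ tends
to
\[
 \bigl(\zeta-h_k(\iu\omega_k,\hb)\bigr)\prod_{l\ne k}\iu(\omega_k-\omega_l),
\]
uniformly in $\hb$ and in $|\zeta|\le C+1$. By Rouch\'e's theorem, this disc
contains exactly one root, and its real part satisfies
$\Re z=\epsilon\Re h_k(\iu\omega_k,\hb)+o(\epsilon)$ uniformly in $\hb$. The
roots for $k$ and $-k$ are conjugate, so \eqref{eq:signs} proves the claim for
small $\epsilon>0$.
\end{proof}

\section{The stable orders: The case of arbitrary time constants}\label{s4}

Suppose now that each order comes with an unknown time constant $\tau_j>0$, so
that the equations are $\tau_{g(i)}\,\CD{\alpha_{g(i)}}x_i=(Ax)_i$.

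\begin{definition}
A system $A$ with $d$ orders is \emph{D-stable} at $\ha\in(0,1]^d$ if
$[\tau]^{-1}A$ is stable at $\ha$ for all $\tau\in(0,\infty)^d$. For $a\in\R^d$,
put
\[
 \mathcal Z_a=\{[e^{x+\iu\pi ta/2}]:x\in\R^d,\ |t|\le1\},\qquad
 \Delta_a(A)=\inf_{Z\in\mathcal Z_a}\nu(Z-A).
\]
Let $\Theta(A)$ be the set of all $a\in\R^d$ such that $Z-A$ is invertible for
every $Z\in\mathcal Z_a$.
\end{definition}

For $\ha=(1,\dots,1)$ this is block D-stability, and it is the classical
D-stability if also $g=\mathrm{id}$; see \cite{KK,Kushel}. For
$\ha\in(0,1]^d$, the set $\mathcal Z_\ha$ consists of the matrices
$[\tau][z^\ha]$ with $z\in\C_{\ge0}\setminus\{0\}$. Thus $A$ is D-stable at
$\ha$ if and only if $\det A\ne0$ and $\ha\in\Theta(A)$. Moreover,
$\Delta_\ha(A)$ is the distance from $A$ to the complex matrices that are not
D-stable at $\ha$, and $\Delta_\ha(A)\le\delta_\ha(A)$. Parts (iii) and (iv) of
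Remark \ref{rem:basic} apply equally to $\Delta$ and to D-stability.

The set $\Theta(A)$ need not be open, so we use the following variant of the
tube theorem. Its proof is modelled on \cite[Section 2.5]{Hor}.

\begin{lemma}\label{lem:tube}
Let $T=\{y\in[0,\infty)^2:y_1+y_2\le1\}$, and let $P$ be an entire function on
$\C^2$. If $P(x+\iu y)\ne0$ for all $x\in\R^2$ and all $y\in T$ with
$y_1y_2=0$, then $P$ has no zero in $\R^2+\iu T$.
\end{lemma}

\begin{proof}
First suppose that there is a zero $w^0=x^0+\iu y^0$ with $y^0\in T$ and
$y^0_1+y^0_2<1$. For $w=x+\iu y$, put
\[
 h(w)=y_1+y_2+\epsilon(\|x\|^2-2\|y\|^2)
 =\Im(w_1+w_2)+\tfrac32\epsilon\Re(w_1^2+w_2^2)-\tfrac12\epsilon\|w\|^2,
\]
where $\epsilon>0$ is so small that $h(w^0)<1-2\epsilon$. As $h$ is coercive on
$\R^2+\iu T$, it attains a minimum over the zeros of $P$ in this set, say at
$w^*$. On the side $y_1+y_2=1$ we have $h\ge1-2\epsilon$, and over the other
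two sides there are no zeros. So $\Im w^*$ is an interior point of $T$. By
Puiseux's theorem, there is a nonconstant holomorphic map $\varphi$ from a disc
into the zero set of $P$ with $\varphi(0)=w^*$. The function $h\circ\varphi$
has a local minimum at $0$, and its Laplacian is $-2\epsilon\|\varphi'\|^2$.
This contradicts the minimum principle for superharmonic functions.

Now suppose that $w^0$ is a zero with $y_1^0+y_2^0=1$ and $y^0_1,y^0_2>0$. Put
\[
 p_\epsilon(\zeta)=P\bigl(w^0-\iu\epsilon(1,1)+\iu\zeta(1,-1)\bigr).
\]
By the first part, $p_\epsilon$ has no zero in a fixed disc around $0$ for small
$\epsilon>0$. Since $p_0(0)=0$, Hurwitz's theorem gives $p_0\equiv0$. But
$p_0(y_2^0)\ne0$ by assumption.
\end{proof}

\begin{theorem}\label{thm:convex}
For every system $A$ with $d$ orders, the following statements hold.
\begin{itemize}
\item[(i)] The set $\Theta(A)$ is convex and symmetric about the origin. In
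particular, the orders at which $A$ is D-stable form a convex set.
\item[(ii)] The function $a\mapsto\Delta_a(A)$ is even and log-concave on
$\R^d$, and
\[
 |\Delta_a(A)-\Delta_b(A)|\le\pi\|A\|\,\|a-b\|_\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Symmetry and evenness follow from $\mathcal Z_{-a}=\mathcal Z_a$. For
$a,b\in\Theta(A)$ and $x\in\R^d$, the two functions
\[
 P_\pm(w)=\det\bigl([e^{x\pm\pi(w_1a+w_2b)/2}]-A\bigr)
\]
satisfy the hypothesis of Lemma \ref{lem:tube}. Hence they do not vanish at
$w=\iu t(1-\lambda,\lambda)$ for $t,\lambda\in[0,1]$. This means that
$(1-\lambda)a+\lambda b\in\Theta(A)$, and (i) follows.

For (ii), we may assume that $m=\min\{\Delta_a(A),\Delta_b(A)\}>0$. If
$\|E\|<m$, then $\Theta(A+E)$ contains $a$ and $b$, and hence the segment
between them. Therefore $\Delta(A)\ge m$ on this segment. For fixed $x\in\R^d$
and $|t|\le1$, the function
\[
 R(w)=\bigl([e^{x+\iu\pi t(a+w(b-a))/2}]-A\bigr)^{-1}
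\]
is thus bounded and holomorphic for $0\le\Re w\le1$. Its norm is at most
$1/\Delta_a(A)$ for $\Re w=0$ and at most $1/\Delta_b(A)$ for $\Re w=1$. The
three lines theorem gives
$\|R(\lambda)\|^{-1}\ge\Delta_a(A)^{1-\lambda}\Delta_b(A)^\lambda$, and the
infimum over $x$ and $t$ yields log-concavity.

Finally, let $a,b$ be arbitrary. Take $Z\in\mathcal Z_a$ and a unit vector $v$
with $\|(Z-A)v\|=\nu(Z-A)$. There is a diagonal unitary matrix $V$ with
$VZ\in\mathcal Z_b$ and $\|V-I\|\le\frac\pi2\|a-b\|_\infty$. Hence
\[
 \Delta_b(A)\le\|(VZ-A)v\|
 \le\nu(Z-A)+\tfrac\pi2\|a-b\|_\infty\bigl(\nu(Z-A)+\|A\|\bigr).
\]
We take the infimum over $Z$, use $\Delta_a(A)\le\|A\|$, and exchange $a$ and
$b$.
\end{proof}

Since a log-concave function on a polytope attains its minimum at a vertex, we
obtain the following test.

\begin{corollary}\label{cor:vertex}
If $A$ is D-stable at $\hb^1,\dots,\hb^m$, then it is D-stable at each convex
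combination $\ha=\sum_k\lambda_k\hb^k$ with positive weights, and
\[
 \delta_\ha(A)\ge\Delta_\ha(A)\ge\prod_{k=1}^m\Delta_{\hb^k}(A)^{\lambda_k}.
\]
Furthermore, every system satisfies
$\inf_{\ha\in(0,1]^d}\Delta_\ha(A)=\min_{a\in\{0,1\}^d}\Delta_a(A)$.
\end{corollary}

So the worst radius over all orders and all time constants is determined by
$2^d$ problems of integer order. We next show that, up to approximation,
Theorem \ref{thm:convex} lists all restrictions.

\begin{theorem}\label{thm:convconv}
\begin{itemize}
\item[(i)] Let $f:[-1,1]^d\to[0,\infty)$ be continuous, even and log-concave,
and let $\epsilon>0$. There is a real system $A$ with $d$ orders such that
$|\Delta_a(A)-f(a)|<\epsilon$ on $[-1,1]^d$.
\item[(ii)] Let $\Ks,\Ku\subset(0,1]^d$ be nonempty and compact. There is a
real system with $d$ orders that is D-stable on $\Ks$ and strictly unstable on
$\Ku$ if and only if $\Ku$ does not meet the convex hull of $\Ks\cup(-\Ks)$.
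\end{itemize}
\end{theorem}

\begin{proof}
(i) The function $-\log f$ is the supremum of its affine minorants. As $f$ is
even, it is therefore the infimum of a family of functions
$ce^{-|\langle k,a\rangle|}$. By continuity and compactness, it is a uniform
limit of minima of finitely many of them. In view of Remark \ref{rem:basic},
it is enough to approximate one such function by means of a complex system.
Apply Lemma \ref{lem:cascade} with $r=(\Lambda,\dots,\Lambda)$. Its parts (i),
(ii) and (iv) give
\[
 \Bigl|\frac1{\Delta_a(A_r)}-\frac{e^{|\langle k,a\rangle|}}c\Bigr|
 \le\eta\,\frac{e^{|\langle k,a\rangle|}}c+O(\Lambda^{-1/2})
\]
on $[-1,1]^d$. Take first $\eta$ small and then $\Lambda$ large.

(ii) Necessity follows from Theorem \ref{thm:convex}(i). Conversely, let
$\hb\in\Ku$ and choose $t\in(0,1)$ such that $\hg=t\hb$ is outside the convex
hull. There is a vector $k$ with $\langle k,\hg\rangle=1$ and
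$|\langle k,\cdot\rangle|<1$ on $\Ks$. Apply (i) to
$f=\max\{0,1-|\langle k,\cdot\rangle|\}$ with $\epsilon=\frac13\min_{\Ks}f$. We
find $A$, $E$ and $\tau$ with $\|E\|<\epsilon$ such that $[\tau]^{-1}(A+E)$ is
D-stable on $\Ks$ and not stable at $\hg$. As in Corollary \ref{cor:star}, this
system is strictly unstable at $\hb$, and the real form of a finite direct sum
of such systems has the required properties.
\end{proof}

\begin{remark}
Theorem \ref{thm:convex} includes the case $g=\mathrm{id}$, where each equation
has its own order and its own time constant. The proof of Theorem
\ref{thm:convconv} uses the convention that equations which share an order
also share a time constant.
\end{remark}

\section{The stable orders: The case of a sign pattern}\label{s5}

In this section, $d=n$ and $g=\mathrm{id}$. For
$S=(s_{ij})\in\{-1,0,1\}^{n\times n}$, let $Q(S)$ be the set of real matrices
whose entries have the signs $s_{ij}$. We call $S$ \emph{sign stable} at $\ha$
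if every $A\in Q(S)$ is stable at $\ha$. The characteristic function is the
product of those of the irreducible diagonal blocks, so $S$ is sign stable if
and only if all these blocks are. It thus suffices to treat irreducible
patterns, among which we count all $1\times1$ patterns.

We associate with $S$ a bipartite multigraph whose vertices are the rows and
the columns. For each $s_{ij}\ne0$ there is an edge $e$ from row $i$ to column
$j$, with sign $s_e=-s_{ij}$ and order $\alpha_e=0$. For each $i$ there is a
further edge from row $i$ to column $i$, with $s_e=1$ and $\alpha_e=\alpha_i$.
Given weights $w_e\ge0$, let $B(w;z)$ be the matrix whose $(i,j)$ entry is the
sum of $s_ew_ez^{\alpha_e}$ over the edges from row $i$ to column $j$. Then
\begin{equation}\label{eq:expand}
 \det B(w;z)=\sum_M s(M)\,z^{\alpha(M)}\prod_{e\in M}w_e ,
\end{equation}
where $M$ runs through the perfect matchings. The \emph{sign} $s(M)$ is the
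sign of the permutation defined by $M$ times $\prod_{e\in M}s_e$, and the
\emph{degree} is $\alpha(M)=\sum_{e\in M}\alpha_e$.

\begin{definition}
Two perfect matchings are \emph{adjacent} if their symmetric difference is a
single cycle, where two parallel edges count as a cycle. We put
\[
 \Pi(S)=\{\ha\in\R^n:|\alpha(M)-\alpha(M')|\le2
  \text{ for all adjacent }M,M'\}.
\]
A \emph{resonance} at $\ha$ is a vector $v\in\C^n\setminus\{0\}$ such that, for
every $i\in N$, the numbers
\begin{equation}\label{eq:terms}
 \iu^{\alpha_i}v_i,\ -s_{i1}v_1,\ \dots,\ -s_{in}v_n
\end{equation}
either all vanish, or lie on one line through the origin and occur on both
sides of the origin.
\end{definition}

\begin{theorem}\label{thm:sign}
An irreducible pattern $S$ is sign stable at $\ha\in(0,1]^n$ if and only if
\begin{itemize}
\item[(a)] all perfect matchings have the sign $+1$, and one of them contains
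only edges of order $0$;
\item[(b)] $\ha\in\Pi(S)$;
\item[(c)] there is no resonance at $\ha$.
\end{itemize}
If (a) holds, then the set of sign stable orders arises from
$\Pi(S)\cap(0,1]^n$ by removing a union of closed proper faces of $\Pi(S)$.
Nothing is removed if $s_{ii}=-1$ for all $i$.
\end{theorem}

\begin{remark}
Condition (a) says that all directed cycles of $S$, including loops, have a
negative sign product, and that the determinant of $S$ has a nonzero term. The
inequalities in (b) have coefficients $0$ and $\pm1$. For $\ha=(1,\dots,1)$,
they exclude directed cycles of length at least three, and (c) takes the place
of the colouring condition in \cite{JKD}.
\end{remark}

We prepare the proof by three lemmas. Put $B_t(w)=B(w;e^{\iu\pi t/2})$. If
$w>0$, then $B(w;z)=[\tau]([z^\ha]-A)$ for some $\tau>0$ and $A\in Q(S)$.
Conversely, the modulus of $z$ can be absorbed into the weights. Hence, for
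$0\le t\le1$,
\begin{equation}\label{eq:equiv}
 \begin{gathered}
 \text{some $A\in Q(S)$ has a point $z\ne0$ with $\arg z=\pm\pi t/2$ in
 $\sigma_\ha(A)$}\\
 \Longleftrightarrow\quad\text{$B_t(w)$ is singular for some $w>0$.}
 \end{gathered}
\end{equation}
We call $w\ge0$ \emph{admissible} if its support contains a perfect matching,
and we write $b_e=s_ew_e e^{\iu\pi t\alpha_e/2}$. Suppose that $B=B_t(w)$ has
rank $n-1$, and let $u^{\mathrm T}B=0$ and $Bv=0$ with $u,v\ne0$. For an edge
$e$ from row $i$ to column $j$, put $p_e=u_ib_ev_j$. The adjugate of $B$ is a
nonzero multiple of $vu^{\mathrm T}$, so
\begin{equation}\label{eq:grad}
 w_e\,\partial_{w_e}\det B_t(w)=\kappa p_e
\end{equation}
with a constant $\kappa\ne0$ that does not depend on $e$. In the next two
lemmas, $\ha$ may be any vector in $\R^n$.

\begin{lemma}\label{lem:line}
Let $t>0$, and suppose that $B_{t'}(w')$ is invertible for all $0\le t'<t$ and
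all admissible $w'$. If $w$ is admissible and $B_t(w)$ has rank $n-1$, then all
$p_e$ lie on one line through the origin.
\end{lemma}

\begin{proof}
Otherwise, by \eqref{eq:grad}, the derivative of $\det B_t(w)\in\R^2$ with
respect to two of the positive weights is invertible. The implicit function
theorem then gives, for $t'$ slightly less than $t$, weights $w'$ with the same
support and $\det B_{t'}(w')=0$.
\end{proof}

\begin{lemma}\label{lem:open}
Suppose that all perfect matchings have the sign $+1$ and that $\ha\in\Pi(S)$.
Then $B_t(w)$ is invertible for all $0\le t<1$ and all admissible $w$. If the
inequalities defining $\Pi(S)$ are strict at $\ha$, this also holds for $t=1$.
\end{lemma}

\begin{proof}
Let $X$ be the set of all $t\in[0,1]$ for which $B_t(w)$ is singular for some
admissible $w$. Deleting the edges that lie in no perfect matching of the
support does not change the determinant. By the Sinkhorn--Knopp theorem
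\cite{SK}, a nonzero nonnegative square matrix in which each positive entry
lies on a positive diagonal can be made doubly stochastic by positive row and
column scalings. So in the definition of $X$ we may require that the weights at
each vertex sum to $1$. Such weights are admissible by Birkhoff's theorem, and
they form a compact set. Hence $X$ is closed. By \eqref{eq:expand}, $0\notin X$.

Suppose that $X\ne\emptyset$, and let $t=\min X$. Choose an admissible $w$ of
minimal support with $\det B_t(w)=0$. In the rest of the proof, all matchings
lie in this support. Every edge of the support lies in a perfect matching, and
the determinant factors over the connected components. Let $H$ be a component
whose factor vanishes. By minimality, all other components are single edges.

The component $H$ has more than one edge. So each edge $e$ of $H$ shares a
vertex with another edge, and some perfect matching avoids $e$. By minimality,
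setting $w_e=0$ makes the determinant nonzero. As the determinant is affine in
$w_e$, its derivative with respect to $w_e$ is nonzero. Thus $B_t(w)$ has rank
$n-1$, and $p_e\ne0$ for all edges of $H$. For perfect matchings $M$ and $M'$,
the factors $u_i$ and $v_j$ cancel in the quotient
\[
 \frac{\prod_{e\in M\cap H}p_e}{\prod_{e\in M'\cap H}p_e}
 =\frac{\prod_{e\in M}b_e}{\prod_{e\in M'}b_e}.
\]
The left side is real by Lemma \ref{lem:line}. Therefore
$t(\alpha(M)-\alpha(M'))$ is an even integer.

The degrees are not all equal, since the sum \eqref{eq:expand} vanishes. Any
two perfect matchings are joined by a chain of adjacent ones, obtained by
switching the cycles of their symmetric difference one at a time. So some
adjacent pair satisfies $t|\alpha(M)-\alpha(M')|\ge2$. This forces $t=1$ and
$|\alpha(M)-\alpha(M')|=2$.
\end{proof}

\begin{lemma}\label{lem:res}
Suppose that $S$ is irreducible and that (a) and (b) hold. If $B_1(w)$ is
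singular for some $w>0$, then there is a resonance at $\ha$.
\end{lemma}

\begin{proof}
Let $\mathcal W=\{w>0:\det B_1(w)=0\}$, and let $\mathcal W'$ be the subset on
which some partial derivative of the determinant is nonzero. The determinant is
affine in each weight. If $\mathcal W'$ were empty, we could therefore change
the weights one at a time without leaving $\mathcal W$, and the polynomial
\eqref{eq:expand} in $w$ would vanish identically. So
$\mathcal W'\ne\emptyset$. On $\mathcal W'$ the matrix $B=B_1(w)$ has rank
$n-1$, and Lemma \ref{lem:line} applies because of Lemma \ref{lem:open}.

Choose $w\in\mathcal W'$ such that the support $J$ of the null vector $v$ is as
large as possible. Let $R$ be the support of $u$, and let $J_0$ be the set of
columns in $J$ that are joined to a row in $R$. By \eqref{eq:grad}, some $p_e$
is nonzero, so we can fix $j_0\in J_0$ and normalize $v_{j_0}=1$.

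Let the weights in the rows outside $R$ vary in a small ball $U$ around their
given values. The relation $u^{\mathrm T}B=0$ persists, so we stay in
$\mathcal W'$ with the same $u$. The vector $v$ is a real analytic function on
$U$, and by maximality its support is always $J$. For $l\in J_0$, take edges
$e$ and $e_0$ from $R$ to $l$ and to $j_0$, respectively. Then $p_e/p_{e_0}$ is
real and is a fixed nonzero multiple of $v_l$. Hence
\begin{equation}\label{eq:arg}
 \text{$\arg v_l$ is constant on $U$ for all $l\in J_0$.}
\end{equation}

We claim that, at some point of $U$, the numbers $b_ev_j$ belonging to the
edges of each row lie on a line through the origin. Here $j$ denotes the column
of $e$. These numbers sum to zero, and up to positive factors their nonzero
members are those of \eqref{eq:terms}. So the claim implies that $v$ is a
resonance.

For rows in $R$, the claim holds throughout $U$ by Lemma \ref{lem:line}. It is
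trivial for rows with no edge into $J$. Let $i\notin R$ be a row with an edge
into $J$. As $u_i=0$, there is a unique $y$ with $By=\mathbf e_i$ and
$y_{j_0}=0$, where $\mathbf e_i$ is the $i$-th unit vector. It is real analytic
on $U$. For an edge $e$ from row $i$ to a column $j\in J$, differentiation of
$Bv=0$ gives
\[
 w_e\,\partial_{w_e}v=-b_ev_j\,y .
\]
Thus $y$ is supported in $J$, and \eqref{eq:arg} shows that $b_ev_jy_l/v_l$ is
real for all $l\in J_0$. The claim therefore holds for row $i$ wherever
$y_l\ne0$ for some $l\in J_0$. By analyticity, the set of these points is
either empty or open and dense in $U$. As there are finitely many rows, it
remains to show that it is not empty.

Suppose that it is empty. Let $J'$ be the set of all $j$ for which $y_j$ is not
identically zero on $U$. Then $\emptyset\ne J'\subset J\setminus J_0$, so the
set $I'$ of rows joined to $J'$ is disjoint from $R$. Take a point of $U$ at
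which $y_j\ne0$ for all $j\in J'$. For an edge $e$ from $i'\in I'$ to
$j\in J'$, differentiation of $By=\mathbf e_i$ gives
\[
 B\,(w_e\,\partial_{w_e}y)=-b_ey_j\,\mathbf e_{i'} .
\]
Since $\partial_{w_e}y$ is supported in $J'$, the columns of $B$ indexed by
$J'$ span all $\mathbf e_{i'}$ with $i'\in I'$. Hence $|I'|\le|J'|$. On the
other hand $J'\subset I'$, because row $j$ is always joined to column $j$. So
$I'=J'$, which means that $s_{lj}=0$ for $l\notin J'$ and $j\in J'$. As
$j_0\notin J'$, this contradicts the irreducibility of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Let $S$ be sign stable at $\ha$. If $s(M)=-1$ for some $M$, take $w=1$ on $M$
and small positive weights elsewhere. This gives $A\in Q(S)$ with
$\det(I-A)<0$, so $\sigma_\ha(A)$ meets $(1,\infty)$. If no perfect matching
has degree $0$, then $0\in\sigma_\ha(A)$ for all $A\in Q(S)$. Hence (a) holds.

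Next suppose that $M$ and $M'$ are adjacent and that
$\mu=\alpha(M)-\alpha(M')>2$. Take $w=1$ on $M\cup M'$ and let the other
weights tend to $0$. Then \eqref{eq:expand} tends to
$z^{\alpha(M')}(z^\mu+1)$, which vanishes at the point $e^{\iu\pi/\mu}$ of the
open right half-plane. By Hurwitz's theorem, some $A\in Q(S)$ is strictly
unstable. Hence (b) holds. Given a resonance $v$, we can choose positive
weights row by row so that $B_1(w)v=0$. Thus \eqref{eq:equiv} gives (c).

Conversely, assume (a)--(c). By (a), all $A\in Q(S)$ are invertible. Lemmas
\ref{lem:open} and \ref{lem:res}, together with \eqref{eq:equiv}, exclude
spectral points in $\C_{\ge0}\setminus\{0\}$. So $S$ is sign stable at $\ha$.

For the statement on faces, assume (a) and let $\ha\in\Pi(S)\cap(0,1]^n$ be an
order at which $S$ is not sign stable. By Lemma \ref{lem:open}, $B_1(w)$ is
singular for some $w>0$, and the smallest face of $\Pi(S)$ containing $\ha$ is
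proper. Let $\hb\in(0,1]^n$ lie in this face. Write $P_t(\zeta)$ for
$\det B_t(w)$, formed with the orders $\ha+\zeta(\hb-\ha)$. This is an entire
function of $\zeta$. For small real $\zeta$ these orders lie in $\Pi(S)$, and
an imaginary part of $\zeta$ only changes the weights by positive factors. By
Lemma \ref{lem:open}, the functions $P_t$ with $0\le t<1$ have no zero in a
fixed disc around $0$. Since $P_1(0)=0$, Hurwitz's theorem gives $P_1\equiv0$.
In particular $P_1(1)=0$, so $S$ is not sign stable at $\hb$.

Finally, $\iu^{\alpha_i}$ is not real. So a resonance has $v_i=0$ whenever
$s_{ii}\ne0$, which proves the last assertion.
\end{proof}

\section{Examples}\label{s6}

\begin{example}
This example shows how different the regions of Sections \ref{s3} and \ref{s4}
can be. Let $d\ge2$, $\hg\in(0,1)^d$, $r_j=e^{L\gamma_j}$ and
$c_j=2+2\cos(\pi\gamma_j/2)$. With indices taken modulo $d$, consider the $2d$
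equations
\[
 \CD{\alpha_j}x_j=r_j\bigl(-x_j+c_j(x_{j-1}-y_{j-1})\bigr),\qquad
 \CD{\alpha_j}y_j=r_j(x_j-y_j).
\]
With $u_j=z^{\alpha_j}/r_j$, the characteristic equation in $\C_{\ge0}$ is
$\prod_jc_ju_j(1+u_j)^{-2}=1$. For $u=e^{\xi+\iu\theta}$ with
$|\theta|\le\pi/2$, the number $u(1+u)^{-2}$ has modulus
$(2\cosh\xi+2\cos\theta)^{-1}$, and it is positive if $\xi=0$. It follows that,
for every $L$, the system is D-stable exactly on the convex set
\begin{equation}\label{eq:cos}
 \prod_j\cos(\pi\alpha_j/4)>\prod_j\cos(\pi\gamma_j/4).
\end{equation}
The system itself is not stable at the orders $t\hg\in(0,1]^d$ with $t\ge1$,
where $z=e^{(L+\iu\pi/2)/t}$ is a root. Conversely, a root $z\in\C_{\ge0}$
forces \eqref{eq:cos} to fail and $\ha\log|z|-L\hg$ to be bounded independently
of $L$. Thus, for large $L$, the system is stable on any given compact subset
of $(0,1]^d$ that avoids the half-line $\{t\hg:t\ge1\}$.
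\end{example}

\begin{example}
Let $x_1,\dots,x_4$ form a negative cycle, and let $x_j$ and $x_{j+4}$ form a
negative cycle of length two for $j=1,2,3$. Let $a_{44}=0$, and let all other
diagonal entries be negative. With $u_j=z^{\alpha_j}-a_{jj}$ and positive
constants $c,c_j$, the characteristic function is
\[
 z^{\alpha_4}\prod_{j=1}^3(u_ju_{j+4}+c_j)+c\,u_5u_6u_7 .
\]
Adjacent matchings from the same summand differ in degree by at most $2$. For
adjacent matchings from different summands, the difference is $\alpha_4$ plus
one of the numbers $\alpha_j$, $0$, $-\alpha_{j+4}$ for each $j=1,2,3$, and all
choices occur. A resonance would be supported in $\{4\}$, which the fourth row
rules out. So the pattern is sign stable if and only if
\[
 \alpha_1+\alpha_2+\alpha_3+\alpha_4\le2\qquad\text{and}\qquad
 \alpha_5+\alpha_6+\alpha_7\le2+\alpha_4 .
\]
The second condition couples variables that lie on no common cycle, and it can
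be violated by lowering $\alpha_4$.
\end{example}

\begin{example}
Let $x_1,x_2,x_3$ and $x_4,x_5,x_6$ form two negative cycles, and let $x_7$
form negative cycles of length two with $x_1$ and with $x_4$. Let $a_{77}<0$ be
the only nonzero diagonal entry. In $(0,1]^7$, condition (b) reads
\[
 \max\{\alpha_1,\alpha_4\}+\max\{\alpha_2+\alpha_3,\alpha_5+\alpha_6\}\le2 .
\]
The support of a resonance is a union of the two cycles of length three, and
the seventh row requires both of them. Hence exactly one face is removed,
namely the one on which
$\alpha_1+\alpha_2+\alpha_3=\alpha_4+\alpha_5+\alpha_6=2$.
\end{example}

\section{Conclusions}

The stable orders of an incommensurate system form a star-shaped set. They form
a convex set when the time constants are unknown, and a polyhedral set when
only the signs of the coefficients are known. We have determined the third set
exactly. For the first two, we have determined the possible regions and radii
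up to approximation, with a fixed number of orders and unrestricted dimension.
By \cite[Theorem 5.5]{DHTT}, the stability statements for real matrices also
give Mittag-Leffler stability of equilibria of continuously differentiable
nonlinear systems with the corresponding Jacobian.

Two questions remain open. Our proofs give no useful bound on the dimension
that is needed to approximate a given region. We also do not know which convex
sets occur if equations of the same order have independent time constants.

\end{document}
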